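\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\hB}{\hat{\mathbf{B}}}
\newcommand{\tB}{\tilde{\mathbf{B}}}
\newcommand{\hC}{\hat{\mathbf{C}}}
\newcommand{\hP}{\hat{\mathbf{P}}}
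\newcommand{\hU}{\hat{\mathbf{U}}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\hL}{\hat{\mathbf{\Lambda}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}

\title{\textbf{Consistency of model trimming in the setting of vertex nomination: a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference across a pair of networks often depends on first removing contamination from one of them. The model trimming method of Peyman, Tang and Lyzinski does this by matching two block probability matrices, each estimated from the $K$-means centroids of an adjacency spectral embedding. Their main theorem bounds the error of these estimates by $\OP(K\log^\alpha n/n)$. Its proof combines a uniform bound on the rows of the embedding, a perfect clustering argument, and a second-order expansion of the spectral estimate. We give a short proof that uses none of the three. It compares the centroids with the averages of the embedding over the true blocks, and it needs only a standard spectral norm bound, scalar tail bounds and elementary linear algebra. The argument covers indefinite and rank-deficient models. For a fixed model it gives the rate $\OP(1/n)$ whenever the average degree is $\omega(\log n)$. Consistency of the matching step follows by the triangle inequality.
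\end{abstract}

\section{Introduction}

Networks record friendships, neuronal connections and links between web pages, and the same population is often observed through more than one network. Carrying information from one to another becomes harder when an adversary has altered some of the edges. Contamination of this kind has been studied in community detection \cite{cai} and in vertex nomination \cite{agterberg}. For the latter task, Peyman, Tang and Lyzinski \cite{ptl} proposed \emph{model trimming}: fit a stochastic blockmodel to each graph, match the fitted block probability matrices, and discard the unmatched blocks.

The guarantee for this method rests on Theorem 1 of \cite{ptl}, which says that the fitted matrices have error $\OP(K\log^\alpha n/n)$. Theorem 2 of \cite{ptl} deduces that the correct blocks are kept. The proof given there, which is the only one we know of, has three substantial inputs. The first is the two-to-infinity norm bound of \cite{rubin}, which controls every row of the embedding after an indefinite orthogonal alignment. The second is the argument of \cite{lyz}, which turns that bound into perfect clustering. The third is an expansion of the spectral estimate to second order in the noise, with a limit theorem for its quadratic term, from \cite{tcp}.

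Here we prove both theorems without these inputs. The idea is to compare the centroids with the averages of the \emph{observed} embedding over the true blocks. These averages lie in the same coordinate system as the centroids, so no alignment is needed. Two matrix identities show that they estimate the block probabilities at rate $1/n$. Misclustered vertices need not be ruled out, because their combined effect on the estimate is also at most of order $1/n$.

Several ingredients have precedents. Comparing $K$-means centers with the empirical means of the true clusters, and charging the difference to misclassified points, is the approach of Kumar and Kannan \cite{kk} and Awasthi and Sheffet \cite{as}; Step 4 of our proof adapts it. The identities in Step 2 are a form of the first-order expansion of a truncated singular value decomposition, for which see \cite{vu}. Writing an embedding error as a linear term plus a remainder of small Frobenius norm is familiar from \cite{athreya}. Closest in spirit is recent work of Zhou \cite[Section 4.2]{zhou}, which bounds the error of fitted block probabilities by $1/n$ plus the edge density times the misclassification rate. That result concerns a regularized, degree-adjusted estimator and an invertible block matrix. Finally, the rate $1/n$ is already in \cite{tcp} for fixed models with average degree $\omega(\sqrt n)$. Our contribution is the short route to the theorems of \cite{ptl}, and the proof invokes none of the results in this paragraph.

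\subsection{Vertex Nomination}

In vertex nomination \cite{coppersmith,agterberg}, some vertices of a graph $G_1$ are marked as interesting. One must then order the vertices of a second graph $G_2$ so that their counterparts come early. The regularization in \cite{agterberg} protects this ordering by deleting vertices of extreme degree before embedding, whereas that in \cite{ptl} embeds first and deletes whole estimated blocks. The theorems considered here concern the estimation and selection of those blocks, so the final ranking plays no further role.

\section{Background}

We first fix the model and the estimator. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{2\to\infty}$ for the largest Euclidean norm of a row, and $\sigma_j(\cdot)$ for the $j$th largest singular value. Row $v$ of a matrix $\bD$, viewed as a column vector, is $D_v$. The symbol $\OP$ denotes boundedness in probability, and ``w.h.p.'' means with probability tending to one.

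\subsection{The Stochastic Blockmodel}

We use the blockmodel of \cite{holland} with a sparsity factor. All parameters may depend on $n$.

\begin{definition}[Stochastic Blockmodel]
Let $\bB\in[0,1]^{K\times K}$ be symmetric and nonzero, let $\pi$ be a probability vector on $[K]$, and let $\nu\in(0,1]$. A graph on $[n]$ with adjacency matrix $\bA$ has law $\mathrm{SBM}(n,K,\bB,\pi,\nu)$ if
\begin{itemize}
\item[i.] the labels $b_1,\dots,b_n$ are independent with law $\pi$;
\item[ii.] $\bA$ is symmetric with zero diagonal and, given the labels, the entries $A_{uv}$ with $u<v$ are independent $\mathrm{Bernoulli}(\nu B_{b_ub_v})$ variables.
\end{itemize}
\end{definition}

\noindent Let $\bB$ have $p$ positive and $q$ negative eigenvalues. Put $d=p+q$ and $I_{p,q}=I_p\oplus(-I_q)$. As in the theory of \cite{ptl}, $d$ and $K$ are taken to be known.

\subsection{Adjacency Spectral Embedding}

The estimator is built from the embedding of \cite{sussman}.

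\begin{definition}[Embedding and block probability estimate]
\label{def:est}
Given $\bA$, define the following.
\begin{itemize}
\item[i.] The diagonal matrix $\hL$ holds the $d$ eigenvalues of $\bA$ of largest modulus, positive ones first, and $\hU$ holds corresponding orthonormal eigenvectors. The embedding is $\hX=\hU|\hL|^{1/2}$.
\item[ii.] The matrix $\hC$ minimizes $\|\bC-\hX\|_F$ over matrices $\bC$ with at most $K$ distinct rows. These rows are the centroids $\hat\mu_1,\dots,\hat\mu_K$, and the estimated labels are given by $\hat C_v=\hat\mu_{\hat b_v}$.
\item[iii.] The estimate $\hB$ has entries $\hat B_{kl}=\hat\mu_k^TI_{p,q}\hat\mu_l$.
\end{itemize}
\end{definition}

\begin{rem}
The proof below shows that w.h.p.\ every minimizer has exactly $K$ distinct rows and $\hL$ has signature $(p,q)$. Thus nothing changes if one requires exactly $K$ distinct rows, or reads $(p,q)$ from $\hL$. The order of the centroids is arbitrary, so all statements about $\hB$ hold after a suitable relabeling of the clusters.
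\end{rem}

\section{Contamination and regularization}

\subsection{Block Contamination}

Let $G_1$ and $G_2$ be possibly dependent graphs, each with law $\mathrm{SBM}(n,K_1,\bB,\pi,\nu)$. The adversary of \cite{agterberg,ptl} independently gives each vertex of $G_2$ one of the marks $+$, $-$, $0$. It then adds edges independently at random to pairs marked $\{+,+\}$ or $\{+,0\}$, and deletes edges independently at random from pairs marked $\{-,-\}$ or $\{-,0\}$. Each block splits in three, and the result is a graph
\[
G_2^c\sim\mathrm{SBM}(n,K_2,\bB^{(c)},\pi^{(c)},\nu),\qquad K_2=3K_1 .
\]
Let $\mathcal Q$ be the set of $K_1\times K_2$ zero-one matrices with exactly one $1$ in each row and at most one in each column. The matrix $Q^*\in\mathcal Q$ that selects the blocks marked $0$ satisfies $\bB=Q^*\bB^{(c)}(Q^*)^T$.

\subsection{Block Regularization}

Apply Definition \ref{def:est} to $G_1$ and to $G_2^c$, each with its own rank and number of blocks, to obtain $\hB$ and $\hB^{(c)}$. Model trimming keeps the clusters of $G_2^c$ selected by a solution of
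\begin{equation}
\label{eq:match}
\min_{Q\in\mathcal Q}\|\hB-Q\hB^{(c)}Q^T\|_F .
\end{equation}
The goal is to show that this solution is $Q^*$.

\section{Consistency of block probability estimates}

We quote one fact about random matrices, Theorem 5.2 of \cite{lr}. Let $\bA$ be the adjacency matrix of an $n$-vertex graph with independent edges, each of probability at most $\nu$, where $n\nu\ge\log n$. Then, for an absolute constant $C$,
\begin{equation}
\label{eq:lr}
\mathbb P\big(\|\bA-\mathbb E\bA\|\le C\sqrt{n\nu}\,\big)\ge 1-n^{-1}.
\end{equation}
Remark \ref{rem:less} explains that the matrix Bernstein inequality can be used instead, at the cost of a logarithm.

Let $\delta=\min_{k\ne l}\|B_k-B_l\|$ be the least distance between two rows of $\bB$, with $\delta=1$ if $K=1$.

\begin{assumption}
\label{ass}
The parameters satisfy
\[
\min_k\pi_k=\Omega(1),\qquad \sigma_d(\bB)=\Omega(1),\qquad n\nu\delta^2=\omega(\log n).
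\]
\end{assumption}

\noindent The first condition gives $d\le K=O(1)$. Hence $\delta\le\sqrt K=O(1)$, and both $n\nu$ and $n\nu\delta$ are $\omega(\log n)$.

\begin{rem}[The hypotheses of \cite{ptl}]
\label{rem:hyp}
In \cite{ptl}, $\bB=\bmu I_{p,q}\bmu^T$, where $\bmu$ has rows $\mu_k\in\mathbb R^d$ and the second moment matrix $\Delta=\sum_k\pi_k\mu_k\mu_k^T$ has full rank. It is assumed that $\min_k\pi_k=\Theta(1)$, that $n\nu=\omega(\log^{4\alpha}n)$, and that the latent positions are $\omega(\log^\alpha n/\sqrt n)$ apart. Here $\alpha$ is the universal exponent in the row-wise error bound $\OP(\log^\alpha n/\sqrt n)$ of \cite{rubin}. That bound is stated with $\alpha>1$ in \cite{yan}. We need only $\alpha\ge1/2$, which any valid exponent satisfies (Appendix \ref{app:alpha}).

Since $\bmu^T\bmu\succeq\Delta$, we have
\[
\sigma_d(\bB)\ge\sigma_d(\Delta),\qquad
\|B_k-B_l\|=\|\bmu I_{p,q}(\mu_k-\mu_l)\|\ge\sigma_d(\Delta)^{1/2}\|\mu_k-\mu_l\|.
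\]
For fixed $\bmu$ and $\pi$, which is the setting of the results from \cite{rubin,tcp} used in \cite{ptl}, Assumption \ref{ass} follows at once. It also follows when $\bmu$ and $\pi$ vary with $n$. In that case full rank is understood as $\sigma_d(\Delta)=\Omega(1)$, and the separation refers to the latent positions $\sqrt\nu\mu_k$ of the sparse graph. Appendix \ref{app:vary} shows that the claimed rate fails if either convention is dropped.
\end{rem}

The next result therefore contains Theorem 1 of \cite{ptl}.

\begin{theorem}
\label{thm:main}
For any $\mathrm{SBM}(n,K,\bB,\pi,\nu)$ satisfying Assumption \ref{ass},
\[
\|\hB-\nu\bB\|_F=\OP(1/n).
\]
In particular, if the clean and contaminated models both satisfy Assumption \ref{ass}, then
\[
\|\hB-\nu\bB\|_F=\OP\Big(\frac{K_1\log^\alpha n}{n}\Big),\qquad
\|\hB^{(c)}-\nu\bB^{(c)}\|_F=\OP\Big(\frac{K_2\log^\alpha n}{n}\Big).
\]
\end{theorem}

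\begin{proof}
By Chebyshev's inequality, the block sizes satisfy $n_k\ge n\pi_k/2$ for all $k$ w.h.p. Condition on labels with this property; all bounds below are uniform over such labels. Put $n_*=\min_kn_k$ and $\lambda=n\nu$. Let $\bW\in\mathbb R^{n\times K}$ have the normalized block indicators as its orthonormal columns, let $\bS=\mathrm{diag}(\sqrt{n_k})$, and set
\[
\bP=\nu\bW\bS\bB\bS\bW^T=[\nu B_{b_ub_v}],\qquad \bE=\bA-\bP,\qquad \bH=\bW\bW^T .
\]
Left multiplication by the projection $\bH$ replaces each row of a matrix by the average of the rows in its block. In particular $\bH\bP=\bP$. The matrix $\bP$ has signature $(p,q)$, and $\|\bP\|\le\lambda$, while $\sigma_d(\bP)\ge\nu n_*\sigma_d(\bB)=\Omega(\lambda)$.

\medskip
\noindent\textbf{1. The noise.} We claim that
\begin{equation}
\label{eq:noise}
\|\bE\|=\OP(\sqrt\lambda),\qquad
\|\bH\bE\bH\|=\OP(1),\qquad
\|\bE\bH\|_{2\to\infty}=\OP\big(\sqrt{\nu\log n}\big).
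\end{equation}
The matrix $\bE$ differs from $\bE_0=\bA-\mathbb E\bA$ by a diagonal matrix of norm at most $\nu$, so it suffices to treat $\bE_0$. The first bound is \eqref{eq:lr}. The second holds because each of the $K^2$ entries of $\bW^T\bE_0\bW$ has mean zero and variance at most $2\nu$. For the third, entry $(v,k)$ of $\bE_0\bW$ is $n_k^{-1/2}$ times a centered binomial variable of variance at most $\lambda$. By Bernstein's inequality, for large $n$ this variable exceeds $3\sqrt{\lambda\log n}$ in modulus with probability at most $2n^{-3}$. A union bound over the $nK$ entries proves the claim.

The rest of the proof uses randomness only through \eqref{eq:noise}. We work on the event $\|\bE\|<\sigma_d(\bP)/2$, which holds w.h.p. By Weyl's inequality, $\hL$ then has signature $(p,q)$, so that $\hP:=\hU\hL\hU^T=\hX I_{p,q}\hX^T$, and
\begin{equation}
\label{eq:weyl}
\|\bA-\hP\|\le\|\bE\|,\qquad \|\hX\|=O(\sqrt\lambda),\qquad \|\hL^{-1}\|=O(1/\lambda).
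\end{equation}

\medskip
\noindent\textbf{2. The true block averages.} Let $y_k$ be the average of $\hat X_v$ over block $k$, so that $\bY=\bH\hX$ has rows $y_{b_v}$. Let $\tB$ have entries $y_k^TI_{p,q}y_l$. With $\bM=\hP-\bP$,
\begin{equation}
\label{eq:compress}
\bH\bM\bH=\bY I_{p,q}\bY^T-\bP=\bW\bS(\tB-\nu\bB)\bS\bW^T .
\end{equation}
Put $\bN=\bA-\hP$. Then $\bM=\bE-\bN$, so $\|\bN\|$ and $\|\bM\|$ are $\OP(\sqrt\lambda)$. Let $\bP^\dagger$ be the pseudoinverse of $\bP$, let $\Pi=\bP\bP^\dagger$ be the projection onto the range of $\bP$, and let $\Pi^\perp=\bI-\Pi$. Note that $\bH\Pi=\Pi\bH=\Pi$.

From $\bN\hP=0$ we get $\bN\Pi=-\bN\bM\bP^\dagger$. From $\bA\hU=\hU\hL$ and $\Pi^\perp\bP=0$ we get $\Pi^\perp\hU=\Pi^\perp\bE\hU\hL^{-1}$. Hence
\[
\bH\bM\Pi=\bH\bE\bH\Pi+\bH\bN\bM\bP^\dagger,\qquad
\Pi^\perp\bM\Pi^\perp=\Pi^\perp\bE\hU\hL^{-1}\hU^T\bE\Pi^\perp .
\]
Both matrices have norm $\OP(1)$, by \eqref{eq:noise}, \eqref{eq:weyl} and $\|\bP^\dagger\|=O(1/\lambda)$. So does
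\[
\bH\bM\bH=\bH\bM\Pi+(\bH\bM\Pi)^T\Pi^\perp+\bH\Pi^\perp\bM\Pi^\perp\bH .
\]
Since $\|\bS^{-1}\|^2=1/n_*$, equation \eqref{eq:compress} gives
\begin{equation}
\label{eq:oracle}
\|\tB-\nu\bB\|_F=\OP(1/n).
\end{equation}

This also separates the averages. Indeed $\|y_k\|\le\|\hX\|/\sqrt{n_k}=O(\sqrt\nu)$, so for $k\ne l$,
\[
\nu\delta-\OP(1/n)\le\|\tilde B_k-\tilde B_l\|\le O(\sqrt\nu)\,\|y_k-y_l\|.
\]
As $n\nu\delta\to\infty$, there is a constant $c>0$ such that w.h.p.
\begin{equation}
\label{eq:sep}
\|y_k-y_l\|\ge\gamma:=c\sqrt\nu\,\delta\qquad\text{for all }k\ne l .
\end{equation}

\medskip
\noindent\textbf{3. The residuals.} Let $\bD=\hX-\bY=(\bI-\bH)\hX$. Use $\hX=\bA\hX\hL^{-1}$ and $(\bI-\bH)\bP=0$, and then substitute $\hX=\bH\hX+\bD$:
\[
\bD=(\bI-\bH)\bE\hX\hL^{-1}
=\underbrace{(\bI-\bH)\bE\bH\hX\hL^{-1}}_{\bL}+\underbrace{(\bI-\bH)\bE\bD\hL^{-1}}_{\bR}.
\]
These matrices have $d=O(1)$ columns, and $\bI-\bH$ at most doubles the largest row norm. Thus \eqref{eq:noise} and \eqref{eq:weyl} give, in turn,
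\begin{equation}
\label{eq:res}
\|\bD\|_F=\OP(1),\qquad \|\bR\|_F=\OP(\lambda^{-1/2}),\qquad
\|\bL\|_{2\to\infty}=\OP\big(\sqrt{(\log n)/n}\big).
\end{equation}
Assumption \ref{ass} says that $\gamma=\omega(\sqrt{(\log n)/n})$. Therefore w.h.p.
\begin{equation}
\label{eq:small}
\|\bD\|_F\le\gamma\sqrt{n_*}/8,\qquad \|\bL\|_{2\to\infty}\le\gamma/8 .
\end{equation}

\medskip
\noindent\textbf{4. The centroids.} Suppose that \eqref{eq:sep} and \eqref{eq:small} hold. The matrix $\bY$ is feasible in the clustering problem, so $\|\hC-\bY\|_F\le2\|\bD\|_F\le\gamma\sqrt{n_*}/4$. Each block $k$ therefore contains a vertex whose centroid is within $\gamma/4$ of $y_k$. Label that centroid $\hat\mu_k$. By \eqref{eq:sep} these $K$ centroids are distinct, so there are no others. By optimality, each vertex is assigned to a nearest centroid and each centroid is the average of its cluster.

Consider a misclustered vertex $v$, with $b_v=k$ and $\hat b_v=l\ne k$. Then
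\begin{equation}
\label{eq:mis}
\tfrac34\gamma-\|D_v\|\le\|\hat X_v-\hat\mu_l\|\le\|\hat X_v-\hat\mu_k\|\le\|D_v\|+\tfrac14\gamma .
\end{equation}
It follows that $\|D_v\|\ge\gamma/4$, and so both distances in \eqref{eq:mis} are at most $2\|D_v\|$. Moreover \eqref{eq:small} gives $\|R_v\|\ge\|D_v\|/2\ge\gamma/8$, whence $\|D_v\|\le16\|R_v\|^2/\gamma$.

For each $k$ we have
\[
n_k(y_k-\hat\mu_k)=\sum_{v:\,b_v=k}(\hat X_v-\hat\mu_k)-\sum_{v:\,\hat b_v=k}(\hat X_v-\hat\mu_k),
\]
because the second sum is zero. Correctly clustered vertices cancel between the two sums, leaving
\begin{equation}
\label{eq:cent}
n_k\|y_k-\hat\mu_k\|\le2\sum_{v:\,\hat b_v\ne b_v}\|D_v\|\le\frac{32\|\bR\|_F^2}{\gamma}=\OP\Big(\frac1{\lambda\gamma}\Big).
\end{equation}
All $y_k$ and $\hat\mu_k$ have norm $O(\sqrt\nu)$, so
\[
\|\hB-\tB\|_F=\OP\Big(\frac{\sqrt\nu}{n\lambda\gamma}\Big)=\OP\Big(\frac1{n\lambda\delta}\Big)=\oP(1/n).
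\]
Together with \eqref{eq:oracle}, this proves the first assertion. The second follows by applying the first to each graph.
\end{proof}

\begin{rem}
\label{rem:less}
Two parts of the argument can be reduced further.
\begin{itemize}
\item[i.] For fixed $\bB$, the splitting $\bD=\bL+\bR$ and the third bound in \eqref{eq:noise} can be omitted. Misclustered vertices have $\|D_v\|\ge\gamma/4$, so the middle term of \eqref{eq:cent} is at most $8\|\bD\|_F^2/\gamma=\OP(\nu^{-1/2})$. This already gives $\|\hB-\tB\|_F=\OP(1/n)$.
\item[ii.] In place of \eqref{eq:lr}, the matrix Bernstein inequality \cite{tropp} gives $\|\bE\|=\OP(\sqrt{\lambda\log n})$ for $\lambda\ge\log n$. Then \eqref{eq:oracle} becomes $\OP(\log n/n)$, while $\|\bD\|_F^2=\OP(\log n)$ and $\|\bR\|_F^2=\OP(\log^2n/\lambda)$. The events \eqref{eq:sep} and \eqref{eq:small} still hold w.h.p., and the final error is $\OP(\log n/n)$. This suffices for the rate in \cite{ptl} whenever $\alpha\ge1$.
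\end{itemize}
\end{rem}

It remains to pass from estimation to trimming. The following is Theorem 2 of \cite{ptl}, and the deduction is essentially the one given there. It requires no independence between the two graphs.

\begin{theorem}
\label{thm:match}
Suppose that the clean and contaminated models satisfy Assumption \ref{ass}, and that
\[
\kappa:=\min_{Q\in\mathcal Q\setminus\{Q^*\}}\|\bB-Q\bB^{(c)}Q^T\|_F=\Omega(1).
\]
With the clusters labeled as in Theorem \ref{thm:main}, $Q^*$ is w.h.p.\ the unique solution of \eqref{eq:match}.
\end{theorem}

\begin{proof}
Let $\eta=\|\hB-\nu\bB\|_F+\|\hB^{(c)}-\nu\bB^{(c)}\|_F$. Passing to a submatrix does not increase the Frobenius norm. Hence the objective in \eqref{eq:match} is at most $\eta$ at $Q^*$ and at least $\nu\kappa-\eta$ at every other $Q$. By Theorem \ref{thm:main}, $\eta=\OP(1/n)=\oP(\nu)$, so $\eta<\nu\kappa/2$ w.h.p.
\end{proof}

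\section{Discussion and Future Work}

Model trimming selects blocks using only the centroids of the embedding, and averages are easier to control than individual rows. This is why its consistency can be proved without uniform row bounds or perfect clustering. The rate in Theorem \ref{thm:main} cannot be improved in general, since the entries of $n(\hB-\bB)$ have nondegenerate Gaussian limits in fixed dense models with probabilities in $(0,1)$ \cite{tcp}. Our argument does not give those limits.

Like the two theorems in \cite{ptl}, ours concern least squares clustering, whereas the algorithm implemented there fits a Gaussian mixture. An analogue of \eqref{eq:cent} for weighted assignments would be a natural first step toward that case. We have not considered the separate analysis in \cite{ptl} of robust $K$-means under diffuse noise.

\appendix

\section{Supporting examples}

The examples below justify the reading of the hypotheses in Remark \ref{rem:hyp}. They are not used in the proofs of Theorems \ref{thm:main} and \ref{thm:match}.

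\subsection{The logarithmic exponent}
\label{app:alpha}

Take $K=1$, $\nu=1$ and $\bB=1/2$. By \eqref{eq:oracle} and \eqref{eq:res}, $y_1^2=1/2+\oP(1)$ and, uniformly in $v$,
\[
\hat X_v-y_1=L_v+R_v=y_1\hL^{-1}\big(\deg(v)-\overline{\deg}\big)+\OP(n^{-1/2}),
\]
where $\hL=\Theta(n)$. The average degree $\overline{\deg}$ is $n/2+\OP(1)$, and the maximum degree is $n/2+(1+\oP(1))\sqrt{(n\log n)/2}$ \cite[Chapter 3]{bollobas}. So w.h.p.\ the embedded points have diameter $\Omega(\sqrt{(\log n)/n})$, although all vertices share one latent position. The only alignments in dimension one are $\pm1$. A row-wise error bound $\OP(\log^\alpha n/\sqrt n)$ therefore forces $\alpha\ge1/2$.

\subsection{Varying latent positions}
\label{app:vary}

In both examples $\pi=(1/2,1/2)$, the matrix $\Delta$ is invertible for every $n$, the average degree is polynomial in $n$, and $\|\mu_1-\mu_2\|=\Theta(n^{-1/3})=\omega(\log^\alpha n/\sqrt n)$.

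\begin{itemize}
\item[i.] \emph{Invertibility of $\Delta$ for each $n$ is not enough.} Let $\nu=1$, $(p,q)=(2,0)$ and $\mu_{1},\mu_2=(2^{-1/2},\pm\epsilon)$, so that $\bB$ has entries $1/2\pm\epsilon^2$. For independent uniform signs $\tau_v$, the likelihood ratio with respect to $G(n,1/2)$ has second moment
\[
\mathbb E\prod_{u<v}(1+4\epsilon^4\tau_u\tau_v)\le
\mathbb E\exp\Big(2\epsilon^4\big(\textstyle\sum_v\tau_v\big)^2\Big)\le(1-4n\epsilon^4)^{-1/2},
\]
provided $4n\epsilon^4<1$. This tends to $1$ for $\epsilon=n^{-1/3}$ and for $\epsilon=2n^{-1/3}$. The total variation distance between these two models thus tends to zero, while their block matrices are $\Theta(n^{-2/3})$ apart. No estimator has error $\OP(\log^\alpha n/n)$ under both.

\item[ii.] \emph{Separation of the unscaled $\mu_k$ is not enough.} Let $d=1$, $\nu=n^{-1/2}$, $\mu_1=1/2$ and $\mu_2=1/2+n^{-1/3}$. The bounds \eqref{eq:noise}, \eqref{eq:weyl}, \eqref{eq:oracle} and \eqref{eq:res} still hold, since they use the last part of Assumption \ref{ass} only through $\lambda=\omega(\log n)$. By \eqref{eq:oracle}, $|y_1|=\Theta(n^{-1/4})$ w.h.p.\ and $|y_1-y_2|=\OP(n^{-7/12})$. The overall mean $\bar x$ of the $\hat X_v$ lies between $y_1$ and $y_2$, so $\|\bY-\bar x\one\|=\oP(1)$. Substituting this into $\hX=\bY+\bL+\bR$, and using $\|\bH\bE\one\|=\OP(\sqrt n)$, gives
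\[
\big\|\hX-\bar x\one-\bar x\hL^{-1}\bE\one\big\|=\oP(1).
\]
The sum $\sum_v|(\bE\one)_v|$ has mean $\Omega(n\sqrt\lambda)$, by the central limit theorem for the degrees. Changing one edge changes it by at most $2$, so its variance is $O(n^2\nu)$ by the Efron--Stein inequality. Hence $m:=n^{-1}\sum_v|\hat X_v-\bar x|=\Omega(n^{-1/2})$ w.h.p.

Splitting the points at $\bar x$ gives a between-cluster sum of squares of at least $nm^2$. The optimal clustering maximizes this quantity, and its value there is at most $n(\hat\mu_1-\hat\mu_2)^2/4$. Thus $|\hat\mu_1-\hat\mu_2|\ge2m$. As $\max_k|\hat\mu_k|\ge|\bar x|$, the rows of $\hB$ are $\Omega(n^{-3/4})$ apart w.h.p. The rows of $\nu\bB$ are only $O(n^{-5/6})$ apart, so $\|\hB-\nu\bB\|_F=\Omega(n^{-3/4})$ w.h.p.\ under either labeling.
\end{itemize}

\end{document}
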